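# How many winning A/B experiments does it take to ruin a model? Sharp bounds for evaluation with trigger intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms improve their models through long sequences of small launches, each approved by an A/B experiment. Das, Lee and Sinha make these experiments more precise by weighting each product by its *trigger intensity*, the fraction of its observations on which the two models differ. These weights change from one experiment to the next. We ask how quickly a model can deteriorate if every launch wins its experiment, and we determine the worst case up to an absolute additive constant. If each launch changes at most a fraction $\mu$ of the observations, it takes

$$\frac1\mu+2\log_2\frac{\ln(1/\varepsilon)}{\ln(16/\mu)}+O(1)$$

wins to go from within $\varepsilon\le\mu/16$ of the best model to within $\varepsilon$ of the worst. The first term is needed even with no evaluation at all. No weighting that exploits highly uneven intensities can do more than multiply the first term by a constant and double the second. An explicit weighting doubles the second term at an arbitrarily small cost in precision.

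## 1 Introduction

Industrial A/B experiments usually test incremental changes, so their signals are weak. Das, Lee and Sinha [1] address this by regressing the customer response on trigger intensity and its interaction with treatment. The intensity is either computed exactly (*full knowledge*) or estimated from $m$ sampled observations per product (*partial knowledge*). On a production platform, they report a 36% reduction in standard error.

Their analysis covers one experiment in which every trigger has the same effect. On a platform, the winner of one experiment becomes the control of the next, and triggers differ in their effects. For example, an update may repair a few products completely and introduce occasional errors on all the others.

With unequal effects, a weighted estimator targets a weighted effect. If the weights were fixed, each win would still improve one fixed objective. Trigger intensity, however, depends on the *pair* of models being compared, so there may be no such objective. We therefore ask: **how much protection does a platform get from requiring every launch to win under trigger intensity?**

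Our contributions are as follows.

**1)** We determine, up to an absolute additive constant, how many wins lead from a nearly optimal model to a nearly worst one (Theorem 5.2). The answer covers every limit on the size of a launch. It is the same for full knowledge and for every $m$.

**2)** We bound the protection offered by any other weighting that gains precision from highly uneven intensities, and we give a weighting with matching behavior (Theorem 5.3).

**3)** For arbitrary tests on $N$ products that keep the sensitivity of trigger weighting, we show that the corresponding threshold is of order $\sqrt N$ launches (Theorem 5.4).

These are worst-case results. They do not contradict the constant-effect analysis of [1], and they do not show that any deployed system has deteriorated.

## 2 Related Works

Trigger analysis discards data on which the two models agree [2]. Estimators based on policy overlap extend this idea and remain unbiased [3]. They need both models' outputs on the observations they use, which is the cost that [1] seeks to avoid.

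Weighting by trigger intensity resembles weighting by predicted compliance [4]. It is known that such weights change the estimand when effects are heterogeneous [4, 5], as regression weights do [6]. Our Lemma 5.1 is an instance of this fact. The closest work in causal inference is by Lal [7], who characterizes when regression weights reverse the ranking of two treatments. Mazaheri et al. [8] obtain intransitive causal conclusions from omitted labels. Neither work counts the launches needed for a given loss.

Two ideas come from decision theory. Tversky [9] showed that adding nonlinear functions of coordinate differences produces intransitive preferences. When a product's triggers are all full gains or all full losses, the trigger score has this form. The existence of cycles, and the idea behind the simple example in Section 6, are thus essentially his. McKelvey [10] showed that successive majority votes can lead anywhere in a spatial voting model, and our question is modeled on his.

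To our knowledge, the sharp launch counts and the bound over all weightings are new.

## 3 System overview

We use the retail setting of [1]. A model ranks a product's images each time the product is viewed. A *launch* replaces the control model $f$ by a treatment model $f'$. Its *blast radius* is the overall fraction of observations whose ranking changes.

Our lower bounds on the number of launches hold for every retailer with mean responses in $[0,1]$. The matching constructions need only the following *three-image store*. Each observation has images A, B and C. The mean response is 1 if A is above B, and 0 otherwise. Swapping A and B is therefore a trigger that matters, while moving C is a neutral trigger.

| Symbol | Definition |
|---|---|
| $v_f$ | mean response of each product under $f$, called its *profile* |
| $V(f)=E[v_f]$ | *value* of $f$ |
| $d=1-V(f)$ | *gap* of $f$ |
| $r$, $r'$ | true and sampled trigger intensity |
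| $\Delta=v_{f'}-v_f$ | effect of a launch on each product |
| $\Delta_+$, $\Delta_-$ | positive and negative parts of $\Delta$ |
| $\rho=E[\Delta]$ | average treatment effect (ATE) |
| $\mu$ | limit on the blast radius $E[r]$ |

## 4 Customer response model

We model a large inventory by taking products $i$ and observations $j$ to be uniform on $[0,1]$. The *mass* of a set is its Lebesgue measure, and all functions are measurable. Let $u(i,j,a)\in[0,1]$ be the mean response to ranking $a$. Then

$$v_f(i)=\int_0^1u(i,j,f(i,j))\,dj,\qquad r(i)=\int_0^1\mathbf 1\{f(i,j)\ne f'(i,j)\}\,dj .$$

Only triggers have an effect, so

$$|\Delta|\le r\le1. \tag{1}$$

The model of [1] imposes the stronger condition $\Delta=\beta_2r$. In the three-image store, (1) is the only restriction.

**Lemma 4.1.** *In the three-image store, let $f$ be a model and let $v',r$ be functions into $[0,1]$ with $|v'-v_f|\le r$. Some launch from $f$ has trigger intensity $r$ and produces the profile $v'$.*

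*Proof.* Put $\Delta=v'-v_f$. If $\Delta(i)\ge0$, swap A and B on the leftmost mass $\Delta(i)$ of the observations with response 0. If $\Delta(i)<0$, do so on the leftmost mass $|\Delta(i)|$ of those with response 1. Then move C on the leftmost mass $r(i)-|\Delta(i)|$ of the untouched observations, keeping the order of A and B. ∎

We can therefore describe launches by their profiles and intensities alone.

An experiment samples $N$ products independently and assigns each by a fair coin $T\in\{0,1\}$. It records

$$y=v_f+T\Delta+\eta,$$

where $\eta\sim N(0,\sigma^2)$ is independent noise and $\sigma>0$. With partial knowledge, $mr'$ is $\mathrm{Binomial}(m,r)$ given the product, independently of $T$ and $\eta$. With full knowledge, $r'=r$.

## 5 Evaluation methods under repeated launches

### 5.1 Baseline evaluation

The difference in means converges to $\rho=V(f')-V(f)$. With enough data, a launch that wins under the baseline raises the value. By (1), the same is true if products with $r=0$ are discarded and the others are weighted equally.

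### 5.2 Evaluation: full or partial knowledge of trigger intensity

The method of [1] regresses $y$ on $(1,r',Tr')$. Its estimate $\hat\rho$ is the last coefficient multiplied by the sample mean of $r'$.

**Lemma 5.1.** *If $E[r]>0$, then as $N\to\infty$,*

$$\hat\rho\ \longrightarrow\ \frac{E[r]}{E[r'^2]}\,E[r\Delta]\qquad\text{almost surely.}$$

*Proof.* Put $S=T-\frac12$. Replacing the regressor $Tr'$ by $Sr'$ leaves its coefficient unchanged. The new regressor is orthogonal in the population to $1$ and $r'$. Its coefficient therefore converges to $E[Sr'y]/E[S^2r'^2]=E[r\Delta]/E[r'^2]$. If $r'$ is constant, we first drop the redundant regressor. ∎

We call $E[r\Delta]$ the *score*, and say that a launch *wins* if its score is positive. This condition does not depend on $m$. Standard errors vanish as $N$ grows, so all launches in a fixed finite sequence of wins are declared significant improvements with probability tending to one.

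For $0<\mu\le1$ and $0<x<1$, define

$$\Lambda_\mu(x)=\log_2\frac{\ln(1/x)}{\ln(16/\mu)} .$$

Throughout Sections 5.2 and 5.3, $f$ is any model with gap $d$, and $0<d,\varepsilon\le\mu/16$. A *descent* is a sequence of winning launches, each with blast radius at most $\mu$, from $f$ to a model of value at most $\varepsilon$.

**Theorem 5.2.** *Under full or partial knowledge of trigger intensity,*

*a) every descent has at least*
$$\frac1\mu+\Lambda_\mu(d)+\Lambda_\mu(\varepsilon)-\frac52$$
*launches;*

*b) in the three-image store, there is a descent with at most*
$$\frac1\mu+\Lambda_\mu(d)+\Lambda_\mu(\varepsilon)+107$$
*launches.*

*Proof.* See Appendix A. ∎

By (1), the limit on the blast radius alone forces about $1/\mu$ launches. The evaluation adds only the two doubly logarithmic terms and a constant, which we have not optimized. If $d$ and $\varepsilon$ are fixed powers of $\mu$, **the evaluation delays the worst-case decline by a bounded number of launches**, however small the launches are.

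The cause is an asymmetry in the score. A loss of size $x$ can be made with intensity $x$, so it costs only $x^2$. A gain of size $x$ can be accompanied by neutral triggers until its intensity is 1, so it earns $x$. Repairing a gap of size $h$ thus pays for opening a gap of size nearly $\sqrt h$ elsewhere.

### 5.3 Evaluation: arbitrary weights

One might try to remove this asymmetry by changing the weights. A *weighting* assigns to each distribution of $r$ with $E[r]>0$ a bounded function $w(r)$ satisfying $E[wr]>0$. The function may depend on the distribution in any way and may take negative values. A launch now wins if $E[w\Delta]>0$.

Define the *gain* of the weighting by

$$g=\frac{E[wr]^2}{E[r]^2E[w^2]}\ \le\ \Gamma:=\frac{E[r^2]}{E[r]^2}.$$

In the model of [1], when noise dominates, $g$ is the factor by which the weighted estimator reduces the baseline variance. Full knowledge attains $\Gamma$. Weights computed from sampled triggers are covered by taking $w(r)$ to be their conditional mean. This preserves the score and can only overstate the gain.

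Call a weighting *useful* if there are $g_0>1$ and $\Gamma_0\ge1$ such that $g\ge g_0$ whenever $\Gamma\ge\Gamma_0$. We need this only when $r$ takes two values. For instance, it suffices to cut the standard error by 1% whenever full knowledge would cut it by 99%.

**Theorem 5.3.**

*a) For every useful weighting, the three-image store has a descent with at most*
$$\frac{C_1}\mu+2\Lambda_\mu(d)+2\Lambda_\mu(\varepsilon)$$
*launches, where $C_1$ depends only on $g_0$ and $\Gamma_0$.*

*b) For $0<\gamma\le1$, the weighting*
$$w=r+\gamma\sqrt{E[r^2]} \tag{2}$$
*always has gain at least $\Gamma/(1+\gamma)^2$, and so is useful. Under (2), every descent has at least*
$$\frac1\mu+2\Lambda_\mu(d)+2\Lambda_\mu(\varepsilon)-C_2$$
*launches, where $C_2$ depends only on $\gamma$.*

*Proof.* See Appendix B. ∎

The best coefficient of $\Lambda_\mu$ among useful weightings is therefore exactly 2. A weighting that keeps almost all of the precision attains it, and settling for a 1% improvement does not raise it.

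The safe weighting $\mathbf 1\{r>0\}$ is not useful, because it gains nothing when all intensities are positive. It also cannot be implemented with $m$ samples per product, since the conditional mean of any function of the samples is a polynomial in $r$.

### 5.4 Evaluation: arbitrary tests

A platform could combine tests, for example by letting the baseline veto a launch. A *rule* is any randomized decision based on the data $(r_i,T_i,y_i)_{i\le N}$ of the current experiment. All limits here are as $N\to\infty$.

Fix $\alpha\in(0,1)$. Call a rule *sensitive* if it approves with probability at least $1-\alpha-o(1)$ whenever $\Delta=r$ and $NE[r^2]\to\infty$. Trigger weighting detects these launches, because the mean of $\sum_i(T_i-\frac12)r_iy_i$ is at least $\frac12\sqrt{NE[r^2]/(1+\sigma^2)}$ times its standard deviation.

A *collapse* is a sequence of launches, depending on $N$, from value $1-o(1)$ to value $o(1)$.

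**Theorem 5.4.**

*a) If $k/\sqrt N\to\infty$ and $k/N\to0$, the three-image store has a collapse of at most $k$ launches, all with negative ATE. Every sensitive rule approves each of them with probability at least $1-\alpha-o(1)$, uniformly over the launches.*

*b) There is a sensitive rule such that every collapse of $o(\sqrt N)$ launches contains a launch that it rejects with probability $1-o(1)$.*

*Proof.* See Appendix C. ∎

Part a) concerns each launch separately. If rejected launches are retested, the collapse takes at most $k/(1-\alpha-o(1))$ experiments in expectation. A veto thus stops losses that the baseline can detect, but no sensitive rule reliably stops smaller ones.

## 6 Numerical example

The leading term of Theorem 5.2 appears already in a staged rollout with no neutral triggers. Choose $k$ disjoint groups of products, each of mass $q$, where $kq<1/2$. These groups start at response 0, and all other products start at 1. Launch $t$ raises group $t$ to 1 and lowers every product outside the groups by $1/k$. We take $r=|\Delta|$, so no observation changes its ranking twice.

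The value falls from $1-kq$ to $kq$. Each launch has

$$E[r]=\frac1k,\qquad E[r^2]=q+\frac{1-kq}{k^2},\qquad E[r\Delta]=q-\frac{1-kq}{k^2},$$

and so wins if $q\ge k^{-2}$.

The table gives the large-sample estimates for $k=50$ and $q=0.002$. They follow from Lemma 5.1 and $E[r'^2]=E[r^2]+E[r(1-r)]/m$. Each launch changes 2% of the observations, and the value falls from 0.9 to 0.1.

| Quantity | Per launch | Sum over 50 launches |
|---|---|---|
| True effect | −0.0160 | −0.80 |
| Estimate, full knowledge | +0.0139 | +0.69 |
| Estimate, $m=70$ | +0.0126 | +0.63 |
| Estimate, $m=10$ | +0.0080 | +0.40 |

With $q=k^{-3/2}$ and $k\to\infty$, the full-knowledge estimates sum to $1-o(1)$, while the true effects sum to $-1+o(1)$.

## 7 Conclusion

Trigger intensity can make a single experiment much more precise, but in the worst case it barely slows the decline of a model over many launches. We determined the delay up to an absolute constant. Other useful weightings can multiply the $1/\mu$ term by only a constant and can at best double the doubly logarithmic term. A platform that uses these weights should therefore also track cumulative progress with an unweighted comparison, such as a long-term holdout.

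## A Proof of Theorem 5.2

A *schedule* is a sequence of profiles $v_0,\dots,v_k$ with intensities $r_1,\dots,r_k$ such that each step satisfies (1), has blast radius at most $\mu$, and wins. Write $V_t=E[v_t]$ and $d_t=1-V_t$. We use two operations on schedules.

*Reflection.* The profiles $1-v_k,\dots,1-v_0$, with the intensities in reverse order, also form a schedule, because each step keeps its $\Delta$ and $r$. This holds for every weighting.

*Domination.* If a profile $z_0$ satisfies $z_0\le v_0$, a schedule of the same length leads from $z_0$ to some $z_k\le v_k$. To see this, put $\Delta_t=v_t-v_{t-1}$ and $z_t=(z_{t-1}+\Delta_t)_+$. By induction, $0\le z_t\le v_t$. Also $\Delta_t\le z_t-z_{t-1}\le(\Delta_t)_+$. The same intensities therefore satisfy (1), and the scores $E[r\Delta]$ do not decrease.

### A.1 Proof of Theorem 5.2: part a

For a winning step from $v_t$ to $v_{t+1}$, (1) gives

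$$E[\Delta_-]^2\le E[\Delta_-^2]\le E[r\Delta_-]<E[r\Delta_+]\le E[\Delta_+]\le d_t .$$

Hence $d_{t+1}\le d_t+\sqrt{d_t}\le2\sqrt{d_t}$. By induction, $d_t\le4d^{2^{-t}}$. By reflection, $V_{k-t}\le4\varepsilon^{2^{-t}}$.

Put $n_1=\lfloor\Lambda_\mu(d)\rfloor$ and $n_2=\lfloor\Lambda_\mu(\varepsilon)\rfloor$. Then $V_t\ge1-\mu/4$ for $t\le n_1$, and $V_t\le\mu/4$ for $t\ge k-n_2$. These two ranges must be disjoint. Each step changes the value by at most $\mu$, so

$$(k-n_1-n_2)\,\mu\ge1-\mu/2. \tag{3}$$

This gives the stated bound. ∎

### A.2 Proof of Theorem 5.2: part b

First let $\mu\le1/48$, and allow any $d,\varepsilon\in(0,1)$. Choose disjoint sets $I_1,I_2$ of mass $\mu/4$ and $J_1,J_2$ of mass $12\mu^2$. Let $I_1$ consist of the products on which $v_f$ is lowest, so that

$$E[(1-v_f)\mathbf 1_{I_1}]\ge\mu d/4. \tag{4}$$

In the launches described below, $r=1$ on the set being raised and $r=|\Delta|$ elsewhere.

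**Stage 1: enlarging a small gap.** Let $P(h)$ denote a profile equal to $1-h$ on one of $I_1,I_2$ and to 1 elsewhere. Raising that set to 1 and lowering the other by $h'$ gives $P(h')$. The score is $\frac\mu4(h-h'^2)$, and the blast radius is at most $\mu/2$.

Put $h_n=\frac12(8\mu)^{2^n}$. Then $h_{n+1}=2h_n^2>h_n^2$. So $n$ wins lead from $P(h_n)$ to $P(h_0)=P(4\mu)$.

**Stage 2: moving the gap to a smaller set.** For $\lambda\in[\frac12,1]$, put $c_\lambda=\min(\lambda,\frac78)$. Let $F(\lambda)$ denote a profile equal to $c_\lambda+\frac18$ on one of $J_1,J_2$, to $c_\lambda-\frac18$ on the other, and to $\lambda$ elsewhere.

From $P(4\mu)$, raise the lowered set to 1 and lower either $J_1$ or $J_2$ by $\frac14$. This gives $F(1)$. The score is $\mu^2-12\mu^2/16>0$, and the blast radius is $\mu/4+3\mu^2\le\mu$.

**Stage 3: descending at almost full speed.** Let $0<x\le\mu-24\mu^2$. Move from $F(\lambda)$ to $F(\lambda-x)$, exchanging the roles of $J_1$ and $J_2$. The center $c_\lambda$ falls by at most $x\le\frac1{16}$. So one set rises by at least $\frac3{16}$, and the other falls by at most $\frac5{16}$. The score is at least

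$$12\mu^2\Big(\frac3{16}-\frac{25}{256}\Big)-x^2=\frac{69}{64}\mu^2-x^2>0,$$

and the blast radius is at most $24\mu^2+x\le\mu$. We reach $F(\frac12)$ in at most

$$\Big\lceil\frac1{2\mu(1-24\mu)}\Big\rceil\le\frac1{2\mu}+25$$

launches.

**The second half.** The profile $1-F(\frac12)$ is $F(\frac12)$ with $J_1$ and $J_2$ exchanged. The choice in Stage 2 lets us reach either version. We can therefore append the reflection of a second copy of Stages 1–3, started from $P(h_{n'})$. The combined schedule leads from $P(h_n)$ to $1-P(h_{n'})$ in at most $1/\mu+n+n'+52$ launches. Its final value is $\mu h_{n'}/4$.

**Starting from $f$.** Take the least $n,n'\ge0$ with $h_n\le d$ and $h_{n'}\le\varepsilon$. Since $(8\mu)^4\le\mu/16$, we have $n\le\Lambda_\mu(d)_++3$ and $n'\le\Lambda_\mu(\varepsilon)_++3$.

From $v_f$, raise $I_1$ to 1 and replace $v_f$ by $\min(v_f,1-h_n)$ on $I_2$. The blast radius is at most $\mu/2$. By (4), the score is at least $\frac\mu4(d-h_n^2)>0$. The new profile lies below $P(h_n)$. Domination and Lemma 4.1 now give a descent with at most

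$$\frac1\mu+\Lambda_\mu(d)_++\Lambda_\mu(\varepsilon)_++59$$

launches. For $d,\varepsilon\le\mu/16$, the positive parts can be dropped.

If $\mu>1/48$, apply this construction with $1/48$ in place of $\mu$. The $\Lambda$ terms do not increase, and the other terms total $48+59=107$. ∎

## B Proof of Theorem 5.3

### B.1 Proof of Theorem 5.3: part a

Put

$$c=\frac1{2\sqrt{\Gamma_0}},\qquad\delta=\min\Big\{1,\frac{\sqrt{g_0}-1}2\Big\},\qquad b=\frac{\delta c\sqrt\mu}2 .$$

Let $I$ be a set of mass $\mu$ on which $v_f$ is lowest. Write $W$ for the mean of the current profile over $I$. Initially $W\le1-d$.

For $0<p\le b^2/16$, put $q=\mu p$ and $x=c\sqrt q$, so that $\delta x=2b\sqrt p$. Choose $Q\subset I$ of mass $q$. We use two kinds of launch.

**Regrouping.** Take $r=\mathbf 1_I$. The condition $E[wr]>0$ gives $w(1)>0$. So any change of the profile on $I$ that increases $W$ wins. Its blast radius is $\mu$.

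**Trading.** Suppose that the profile $v$ is 0 on $Q$. Raise $Q$ to 1 with intensity 1. Replace $v$ by $(v-\delta x)_+$ everywhere else, with intensity $x$. Since $\sqrt q\le\min(c,\mu/16)$, the blast radius is at most $q+x\le\mu$, and

$$\Gamma\ge\frac q{(q+x)^2}=\frac1{(\sqrt q+c)^2}\ge\Gamma_0 .$$

We claim that this launch wins. Put $a_1=qw(1)$ and $a_2=(1-q)xw(x)$, so that $a_1+a_2=E[wr]>0$.

If $a_2\le0$, the score is at least $a_1>0$. If $a_2>0$, then $E[r]\sqrt{E[w^2]}\ge x\sqrt{1-q}\,w(x)\ge a_2$. Usefulness gives $\sqrt{g_0}\le(a_1+a_2)/a_2$, and hence $a_1\ge2\delta a_2$. The score is then at least $a_1-\delta a_2>0$. This proves the claim.

**One pair of launches.** Suppose that $W\le1-2p$, and put

$$\lambda=\max\Big\{\delta x,\frac{W+p}{1-p}\Big\}\le1 .$$

Regroup so that the profile is 0 on $Q$ and $\lambda$ on $I\setminus Q$. This wins because $(1-p)\lambda>W$. Then trade. The new mean on $I$ is

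$$W'=\max\{p,\ W+2p-2b(1-p)\sqrt p\}\le\max\{p,\ W-b\sqrt p\}, \tag{5}$$

where we used $p\le\frac14$ and $2p\le\frac12b\sqrt p$.

**The descent.** Put $p_n=\frac{b^2}4\,4^{-2^n}$. Then $p_0=b^2/16$ and $b\sqrt{p_{n+1}}=2p_n$. We apply (5) in three phases.

1. If $W\le1-2p_{n+1}$, one pair with $p=p_{n+1}$ gives $W\le1-2p_n$. Since $2p_n\le d$ for $n=\lceil\log_2\ln(1/d)\rceil$, that many pairs give $W\le1-2p_0$.
2. Apply $\lceil4/b^2\rceil$ pairs with $p=p_0$. This gives $W\le p_0$. Each pair also lowers the profile outside $I$ by $b^2/2$ until it reaches 0, so that part of the profile is now 0.
3. If $W\le p_n$, one pair with $p=p_{n+1}$ gives $W\le p_{n+1}$. After $\lceil\log_2\ln(1/\varepsilon)\rceil$ pairs, the value is $\mu W\le\varepsilon$.

Each pair consists of two launches. Finally, $4/b^2=16/(\delta^2c^2\mu)$, and $\log_2\ln(1/d)-\Lambda_\mu(d)=\log_2\ln(16/\mu)=O(1/\mu)$. The same identity holds for $\varepsilon$. Lemma 4.1 completes the proof. ∎

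### B.2 Proof of Theorem 5.3: part b

Put $s=\|r\|_2$. Then $E[wr]\ge s^2$ and $\|w\|_2\le(1+\gamma)s$, which gives the bound on the gain.

A winning step satisfies $E[w\Delta_-]<E[w\Delta_+]$. Using $w\ge\gamma s$ on the left and Cauchy–Schwarz on the right gives

$$\|\Delta_-\|_1\le(2/\gamma)\|\Delta_+\|_2 .$$

Using $\Delta_-\le r\le w\le2$ instead gives

$$\|\Delta_-\|_2^2\le2\|\Delta_+\|_1 .$$

Let $z_t=1-v_t$. For the step from $v_t$ to $v_{t+1}$, we have $\Delta_+\le z_t$ and $z_{t+1}\le z_t+\Delta_-$. Also $d_t\le\|z_t\|_2\le\sqrt{d_t}$. Hence

$$d_{t+1}\le(1+2/\gamma)\|z_t\|_2,\qquad\|z_{t+1}\|_2\le3\sqrt{d_t}.$$

With $K=3(1+2/\gamma)$, both $d_{t+1}$ and $d_{t+2}$ are therefore at most $K\sqrt{d_t}$. By induction and reflection,

$$d_t\le K^2d^{2^{-n}}\quad\text{and}\quad V_{k-t}\le K^2\varepsilon^{2^{-n}}\qquad\text{for }t\le2n .$$

Put

$$n_1=2\max\Big\{0,\Big\lfloor\log_2\frac{\ln(1/d)}{\ln(4K^2/\mu)}\Big\rfloor\Big\},$$

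and define $n_2$ in the same way from $\varepsilon$. Then $V_t\ge1-\mu/4$ for $t\le n_1$, and $V_t\le\mu/4$ for $t\ge k-n_2$. When $n_1$ or $n_2$ is zero, this follows from $d,\varepsilon\le\mu/16$. So (3) holds again.

The ratio $\ln(4K^2/\mu)/\ln(16/\mu)$ is bounded in terms of $\gamma$ alone. Thus $n_1+n_2$ is at least $2\Lambda_\mu(d)+2\Lambda_\mu(\varepsilon)$ minus a constant depending only on $\gamma$. ∎

## C Proof of Theorem 5.4

### C.1 Proof of Theorem 5.4: part a

Use launches $2,\dots,k$ of the rollout in Section 6, with $q=(kN)^{-1/2}$. Since $kq\to0$ and $k\to\infty$, they form a collapse. Each has ATE $(2kq-1)/k$, which is negative for large $N$.

Give each launch a *twin* with the same control and the same intensities, but with effect $+1/k$ instead of $-1/k$ outside the groups. The control profile there is at most $1-1/k$, so the twin exists by Lemma 4.1. It satisfies $\Delta=r$ and $NE[r^2]\ge Nq\to\infty$.

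Apply sensitivity to the twin with the lowest approval probability for each $N$. This shows that all twins are approved with probability at least $1-\alpha-o(1)$, uniformly.

The data from a launch and its twin differ only by a mean shift of $2/k$ on treated products outside the groups. Their Kullback–Leibler divergence is at most

$$N\cdot\frac12\cdot\frac{(2/k)^2}{2\sigma^2}=\frac N{k^2\sigma^2}\longrightarrow0 .$$

By Pinsker's inequality, their approval probabilities differ by $o(1)$, uniformly over the launches. ∎

### C.2 Proof of Theorem 5.4: part b

The statistic $U=\frac4N\sum_i(T_i-\frac12)y_i$ has mean $\rho$ and variance at most $4(1+\sigma^2)/N$. Reject exactly when

$$U<-2\sqrt{\frac{1+\sigma^2}{\alpha N}} .$$

By Chebyshev's inequality, a launch with $\rho\ge0$ is rejected with probability at most $\alpha$. The rule is therefore sensitive. It remains so if approval also requires passing a trigger-weighted test whose power tends to one when $\Delta=r$ and $NE[r^2]\to\infty$.

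A collapse of $k=o(\sqrt N)$ launches contains a launch with $\rho\le-(1-o(1))/k$. For this launch $\sqrt N\rho\to-\infty$, so Chebyshev's inequality shows that it is rejected with probability $1-o(1)$. ∎
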